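# Do Exponents Multiply under Composition? An Analysis of Hidden Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does an efficient learner need when the label depends on a Gaussian input $x\in\mathbb R^d$ only through a hidden polynomial $p(x)$ of degree $q$? For $q=1$ the answer is $d^{s/2}$, where $s\ge2$ is the generative exponent of the link. For $q\ge2$, existing guarantees rely on the first two Hermite coefficients of the link, and the case $s\ge3$ has been open. Replacing the $\Theta(d^q)$ polynomial features by a Gaussian vector predicts $d^{qs/2}$ samples.

We show that the exponents add instead. A polynomial-time algorithm recovers $p$ from $\tilde O(d^{\,q+s/2-1})$ samples. This holds for every link of exponent $s\ge2$ and every nearly Gaussian $p$ in the $q$-th Hermite space whose iterated Laplacians are bounded, including a random $p$. For random $p$ and noisy links, we prove a matching lower bound against estimators of low coordinate degree. The saving comes from the fluctuations of $|x|$: for inputs on a sphere, such estimators need $\tilde\Omega(d^{qs/2})$ samples.

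## 1 Introduction

A common explanation for the value of depth is that deep models can learn nonlinear features. The simplest setting in which to examine it has a single such feature. The input is $x\sim\mathcal N(0,I_d)$, and the label is drawn from a link $P(\cdot\mid p(x))$, where $p$ is an unknown polynomial of degree $q$. This model was studied by Nichani et al. (2023) for quadratic features and by Wang et al. (2023) for general $q$. It is also the building block of several deeper models (Dandi et al., 2025; Tabanelli et al., 2026).

Each of its two sources of difficulty is understood in isolation. If the link is a polynomial with a nonzero linear Hermite coefficient, then $\tilde O(d^q)$ samples suffice for a large class of features (Wang et al., 2023). If the feature is linear, then efficient learning takes about $d^{s/2}\vee d$ samples, where $s$ is the *generative exponent* of the link (Damian et al., 2024). To our knowledge, the sample exponent has not been determined for any pair $q\ge2$, $s\ge3$.

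There is a natural guess. The polynomial $p$ is a linear function of $N=\Theta(d^q)$ orthonormal Hermite features, so the problem is a single-index model in dimension $N$. Nonlinear features can often be replaced by Gaussian vectors with the same covariance (Hu and Lu, 2023). Doing so here gives $N^{s/2}\asymp d^{qs/2}$. Under this guess, a hard link becomes much harder when it is placed on top of a nonlinear feature.

### 1.1 Contributions

We determine the exponent, and find that the guess is too large by a factor $d^{(q-1)(s/2-1)}$.

**Theorem 1.1 (Informal).** *For Gaussian inputs and a link of generative exponent $s\ge2$, a regular feature of degree $q$ can be recovered in polynomial time from $\tilde O(d^{\,q+s/2-1})$ samples. For a random feature and a noisy link, estimators of polylogarithmic coordinate degree need $\tilde\Omega(d^{\,q+s/2-1})$ samples. For spherical inputs they need $\tilde\Omega(d^{qs/2})$ samples.*

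The theorem has three parts.

1. **An algorithm for every exponent (Theorem 4.2).** The guarantee holds for each regular feature individually. The link may be noiseless or discontinuous. Its cost is the factor $d^{s/2-1}$, whatever the degree of the feature.
2. **A matching lower bound for estimation (Theorem 5.3(a)).** The bound applies directly to predicting functions of $p(x_0)$ at a test point. It covers both parities of $s$, and it allows arbitrary processing of small groups of samples.
3. **A separation between Gaussian and spherical inputs (Theorem 5.3(b)).** The two input laws have the same sample exponent when $q=1$. They are polynomially separated whenever $q\ge2$ and $s\ge3$.

For example, the link $y=t^2e^{-t^2}+\mathcal N(0,1)$ has $s=4$. With a random cubic feature it is learnable from $\tilde O(d^4)$ Gaussian samples, while the lower bound on the sphere is $\tilde\Omega(d^6)$.

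### 1.2 Related Works

Nichani et al. (2023) learn $g(x^\top Ax)$ from $\tilde O(d^4)$ samples with a three-layer network, and Fu et al. (2024) treat several quadratic features. Wang et al. (2023) obtain $\tilde O(d^q)$ through an approximate Stein lemma, of which our Lemma D.2 is a higher-order version. Deeper targets are studied by Dandi et al. (2025), Tabanelli et al. (2026) and Wortsman-Zurich et al. (2026), the last two with spectral estimators built on Hermite features. As far as we know, all of these guarantees draw their signal from Hermite coefficients of the link of order at most two.

For linear features, the rate $d^{s/2}$ is attained by smoothing and partial traces (Damian et al., 2023, 2024). These techniques come from tensor PCA (Hopkins et al., 2016; Anandkumar et al., 2017), as does the warm start of overlap $d^{-1/4}$ that we use for odd $s$. Joshi et al. (2025) identified the input norm as the resource behind these methods; see also Latourelle-Vigeant and Misiakiewicz (2026). For linear features, the norm reduces the running time. We show that for nonlinear features it reduces the sample exponent. Wen et al. (2025) describe a different failure of Gaussian equivalence, which concerns the limiting errors of random feature models.

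Our lower bound adapts the cumulant method of Schramm and Wein (2022) to the samplewise, or coordinate, degree of Brennan et al. (2021) and Kunisky (2024). The upper bound uses the fourth moment calculus (Nourdin and Peccati, 2012; Nourdin and Rosiński, 2014) and a negative moment theorem of Herry et al. (2024).

## 2 Problem Setup

We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal N(0,I_d))$. Throughout, $Z\sim\mathcal N(0,1)$ and $\Delta$ is the Laplacian. Let $\mathrm{He}_k$ be the monic Hermite polynomials, $h_k=\mathrm{He}_k/\sqrt{k!}$, and $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$.

The space $\mathcal H_q$ is spanned by the $h_\alpha$ with $\sum_i\alpha_i=q$. Through this basis we identify it with $\mathbb R^N$, where $N=\binom{d+q-1}{q}\le d^q$. The polynomials of degree at most $k$ form the space $\mathcal P_k$.

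**Hidden feature model.** For an unknown $p\in\mathcal H_q$, the learner receives independent samples
$$x\sim\mathcal N(0,I_d),\qquad y\sim P(\cdot\mid p(x)),\qquad y\in\mathbb R .$$
The degree $q$ and the link $P$ are fixed as $d$ grows. The goal is to recover $p$ up to sign.

**Generative exponent.** The following is one of the equivalent definitions in Damian et al. (2024).

**Definition 2.1.** Let $y\sim P(\cdot\mid Z)$. The generative exponent of $P$ is the least $s\ge1$ such that $\mathbb E[T(y)\mathrm{He}_s(Z)]\ne0$ for some bounded measurable $T$.

For $G:\mathbb R\to\mathbb R$, put $a_l(G)=\mathbb E[G(Z)\mathrm{He}_l(Z)]$. We say that $G$ has *rank at least $j$* if $a_l(G)=0$ for $0\le l<j$. Fix a transformation $T$ as in the definition, centered and scaled so that $\mathbb E\,T(y)=0$ and $|T|\le1$. Set
$$F(t)=\int T(y)\,P(dy\mid t),\qquad \beta=a_s(F)\neq0 .$$
Then $F$ has rank at least $s$.

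**Example 2.2.** Let $y\in\{\pm1\}$ have conditional mean $c\,\mathrm{He}_s(\sqrt2t)e^{-t^2/2}$ for a small $c>0$. The product of this mean with the Gaussian density is proportional to the $s$-th derivative of $e^{-t^2}$. The generative exponent is therefore $s$, so every exponent occurs.

## 3 Overview of techniques

This section is informal. Suppose that $s\ge3$ and $\Delta p=0$, which makes $p$ homogeneous.

**Failure of the Gaussian surrogate.** The expansion of $\mathrm{He}_s(rt)$ contains $\mathrm{He}_{s-2m}(t)$ with a coefficient of order $(r^2-1)^m$. If the length of the feature vector fluctuates by a relative amount $\sigma$, a signal of size $\sigma^m$ thus appears at order $s-2m$. For even $s$, it reaches order two at $m=s/2-1$, and a spectral method should need $N\sigma^{2-s}$ samples.

A Gaussian vector in $\mathbb R^N$ has $\sigma\asymp N^{-1/2}$, which gives $N^{s/2}$. The Hermite features all grow and shrink together with $|x|$, so they have $\sigma\asymp d^{-1/2}$. This gives $d^{\,q+s/2-1}$.

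Three obstacles separate this calculation from a proof.

(i) (**Non-Gaussianity**) The law of $p(x)$ is only nearly Gaussian, and the error can be far larger than the signal $d^{-m/2}$.

(ii) (**Rough links**) An expansion in $r$ differentiates $F$, which is only measurable.

(iii) (**Odd exponents**) For odd $s$ the signal skips order two. Using order one alone loses a factor $\sqrt d$.

**Radial integration by parts.** Let $\mathcal E=x\cdot\nabla$. Its adjoint under the Gaussian measure is
$$\mathcal R\Psi=(|x|^2-d)\Psi-x\cdot\nabla\Psi .$$
With $(\vartheta F)(t)=tF'(t)$, homogeneity gives the exact identity
$$\mathbb E[F(p)\,\mathcal R^m\Psi]=q^m\,\mathbb E[(\vartheta^mF)(p)\,\Psi].$$
The new link $\vartheta^mF$ has rank $s-2m$, and the price is a factor $d^m$ in variance. The right side has constant size, so we need the Gaussian approximation only to constant accuracy. This resolves (i). For (ii), we integrate by parts once more, along $\nabla p$, which removes all derivatives from $F$ at constant cost.

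**Contraction with a weak estimate.** For odd $s$, the order-one statistic yields a vector with overlap about $d^{-1/4}$. Contracting the order-three statistic with it produces a spiked matrix whose spike is just visible. The weak estimate is mostly noise, so we subtract three terms that would otherwise carry this noise into the matrix.

## 4 Spectral Algorithm for Gaussian Inputs

### 4.1 Radially Weighted Moments (Algorithm 1)

Given a batch of $n$ samples and a polynomial $\Psi$, define
$$\hat\Lambda_m(\Psi)=\frac1n\sum_{i=1}^nT(y_i)\,(\mathcal R^m\Psi)(x_i).$$
Define $\hat\Lambda'_m$ in the same way from a second, independent batch. For $u,v,w\in\mathcal H_q$, let
$$W(u,v,w)=uvw-\langle u,v\rangle w-\langle u,w\rangle v-\langle v,w\rangle u .$$

> **Algorithm 1.** Set $m=\lfloor(s-1)/2\rfloor$.
> 1. If $s$ is even, form the $N\times N$ matrix $M_{\alpha\alpha'}=\hat\Lambda_m(h_\alpha h_{\alpha'})$.
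> 2. If $s$ is odd, form $b\in\mathcal H_q$ with $b_\alpha=\hat\Lambda_m(h_\alpha)$. For $s=1$, return $b/\|b\|$. For $s\ge3$, form $M_{\alpha\alpha'}=\hat\Lambda'_{m-1}(W(b,h_\alpha,h_{\alpha'}))$.
> 3. Return a unit eigenvector $\hat p$ of $M$ whose eigenvalue is largest in absolute value.

The value $\mathcal R^m\Psi(x)$ is determined by $|x|$ and the univariate polynomial $t\mapsto\Psi(tx)$. The algorithm therefore uses $O(nd^{2q})$ arithmetic operations and one eigenvector computation.

### 4.2 Feature Recovery and Sample Complexity

**Assumption 4.1 (Regular feature).** The feature $p\in\mathcal H_q$ is $(\delta,B)$-regular, meaning:

(a) (Nearly Gaussian) $|\mathbb Ep^2-1|\le\delta$ and $|\mathbb Ep^4-3|\le\delta$.

(b) (Bounded Laplacians) $\|\Delta^ap\|\le B$ for all $a\ge1$.

Condition (a) makes the generative exponent relevant, since that exponent is defined for a Gaussian argument. Condition (b) controls how far $p$ is from being homogeneous.

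**Theorem 4.2 (Sample complexity).** *Fix $q\ge1$, $B\ge0$, $\varepsilon>0$, a link of generative exponent $s$, and $T$ as in Section 2. There are $\delta>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and all $(\delta,B)$-regular $p$. With batch size*
$$n=\big\lceil d^{\,q+\max\{s/2-1,\,0\}}(\log d)^{3q+s+5}\big\rceil,$$
*the output of Algorithm 1 satisfies $\min_\pm\|\hat p\pm p\|\le\varepsilon$ with probability at least $1-1/\log d$.*

**Example 4.3.** The following features are regular with $\delta=o(1)$ and $B=O(1)$.

- Quadratic forms $x^\top Ax$ with $A$ symmetric and traceless, $2\|A\|_F^2=1$ and $\|A\|_{\rm op}=o(1)$. Here $\mathbb Ep^4-3=48\operatorname{tr}A^4$.
- Multilinear forms of unit norm whose fourth moment tends to $3$. These have $\Delta p=0$.
- Sums $k^{-1/2}\sum_{i\le k}\epsilon_ih_q(w_i\cdot x)$ with orthonormal $w_i$, signs $\epsilon_i$ and $k\to\infty$, provided that $q$ is odd or $\sum_i\epsilon_i=O(\sqrt k)$.
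- The random features of Section 5, with probability $1-o(1)$ (Lemma C.3).

**Remark 4.4 (Unknown link).** Only $s$ has to be known. Following Chen et al. (2026), one can randomize the label transformation. Take $T(y)=\sum_{i\ge1}2^{-i}u_i\mathbf 1\{y\le t_i\}$, where the $t_i$ enumerate the rationals and the $u_i$ are independent and uniform on $[0,1]$. Rational half-lines determine a signed measure, so $\beta\ne0$ almost surely.

To center $T$, use the weights $T(y_i)-T(y_i')$, where the $y_i'$ are labels of fresh samples. By Lemma D.1, this differs from exact centering by a constant $O(\delta^{1/4})$ in $F$, which the error term of Proposition B.1 absorbs. The constants of Theorem 4.2 then depend on the draw of $T$.

### 4.3 Proof Sketch of the Upper Bound

Let $j=s-2m$. Uniformly over unit $v_1,\dots,v_j\in\mathcal H_q$, we show that
$$\mathbb E\hat\Lambda_m(v_1\cdots v_j)\approx q^m\beta\prod_{l\le j}\langle p,v_l\rangle .$$

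**Even exponents.** The matrix $\mathbb EM$ is close to $q^m\beta\,pp^\top$. Its squared sampling error is about $d^{q+m}/n$, and $m=s/2-1$.

**Odd exponents.** At $n\approx d^{\,q+m-1/2}$, the vector $b$ has mean close to $q^m\beta p$ and squared norm about $\sqrt d$. The second batch then contributes a squared error of about $d^{\,q+m-1}\sqrt d/n$, which becomes small at the same sample size. Appendix B gives the full proof.

## 5 Optimality and the Role of the Input Norm

**Random features.** Let $V$ be either $\mathcal H_q$ or its harmonic subspace $\mathcal H_q^\circ=\{v\in\mathcal H_q:\Delta v=0\}$. In both cases $D=\dim V=\Theta(d^q)$. For an orthonormal basis $\phi=(\phi_1,\dots,\phi_D)$ of $V$, let
$$p(x)=\frac{\theta\cdot\phi(x)}{\sqrt D},\qquad\theta\sim\mathcal N(0,I_D),\qquad \mathsf r(x)=\frac{|\phi(x)|}{\sqrt D}.$$
For $V=\mathcal H_q^\circ$, the set $\{\mathsf r=1\}$ is a sphere of radius $(1+o(1))\sqrt d$ (Lemma C.3). By *spherical inputs* we mean inputs that are uniform on this sphere.

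**Assumption 5.1 (Noisy link).** There are a probability measure $\nu$ and a constant $\eta\in(0,1)$ such that each $P(\cdot\mid t)$ has a $\nu$-density $\ell(\cdot\mid t)$ with
$$\ell\ge\eta,\qquad\|\ell(\cdot\mid t)\|_{L^2(\nu)}\le1/\eta .$$

Example 2.2 satisfies this assumption for every $s$. So does $y=g(t)+\mathcal N(0,1)$ whenever $|g|\le a$, with $\nu(dy)\propto e^{-(|y|+a)^2/2}dy$.

**Definition 5.2.** A function of $n$ samples has *coordinate degree at most $K$* if it is a sum of square-integrable functions, each depending on at most $K$ samples.

This class contains the square-integrable polynomials of degree $K$ in the inputs and in arbitrary transformations of the labels. It also contains the entries of $M^k$ for $k\le K/2$, where $M$ is the matrix of Algorithm 1.

**Theorem 5.3 (Lower bound).** *Let the link have generative exponent $s\ge2$ and satisfy Assumption 5.1. Set*

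*(a) $n_\star=d^{\,q+s/2-1}$ for Gaussian inputs and either choice of $V$;*

*(b) $n_\star=d^{qs/2}$ for spherical inputs and $V=\mathcal H_q^\circ$.*

*There is a constant $C_0=C_0(q,s,\eta)$ with the following property. Let $\xi=\psi(\theta\cdot u_0)$, where $u_0\in\mathbb R^D$ is a fixed unit vector, $\mathbb E\psi(Z)=0$ and $\mathbb E\psi(Z)^2=1$. For all $d\ge C_0$ and $n,K\ge1$, every $f$ of coordinate degree at most $K$ satisfies*
$$\mathbb E[f\xi]^2\le\frac{n\,(K\log d)^{C_0}}{n_\star}\,\mathbb E[f^2].$$

It follows that $\mathbb E(f-\xi)^2\ge1-n(K\log d)^{C_0}/n_\star$. Below the threshold, no such estimator improves appreciably on the constant $0$. For $n\le n_\star d^{-c}$, this remains true for degrees $K$ up to a small power of $d$.

Choosing $u_0=\phi(x_0)/|\phi(x_0)|$ covers every standardized function of $p(x_0)$, including sign-invariant ones such as $p(x_0)^2$. The random feature is regular with high probability, so part (a) matches Theorem 4.2 up to logarithmic factors.

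**Proof sketch.** We bound the correlation by a sum over connected multigraphs on the target and $j$ samples. Each edge costs about $D^{-1/2}$, and a sample of degree $k$ costs $\sigma^{(s-k)/2}$. Here $\sigma$ is the fluctuation of $\mathsf r(x)$ or $D^{-1/2}$, whichever is larger. Trees dominate this bound, and their squared weight is about $(\sigma^{s-2}/D)^j$. The threshold is thus $D\sigma^{2-s}$, as predicted in Section 3. Appendix C gives the full proof.

## 6 Conclusions and Future Directions

For regular features of Gaussian inputs, the feature costs $d^q$ samples and the link costs a further factor $d^{s/2-1}$. The lower bound shows that this is optimal among estimators of low coordinate degree. As usual for such bounds, it is evidence about general polynomial-time algorithms and does not prove their failure.

We leave three questions. The first is whether gradient training of a three-layer network attains the same rate. The second concerns links of several features. A label such as the sign of a product of harmonic features is scale invariant, so the norm cannot help in the same way. The third is to complete the remaining cases: we have not treated features with large Laplacians, or proved an upper bound on the sphere.

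## A Notation and Preliminaries

Constants $C$ may depend on $q,s,B,\beta,\eta$ and on the degrees of the polynomials involved. They never depend on $d,n,K,\delta$ or $p$. We assume $\delta\le1/2$ and write $\Gamma(f,g)=\nabla f\cdot\nabla g$. The class $C_b^\infty$ consists of the bounded smooth functions on $\mathbb R$ with all derivatives bounded.

**Hypercontractivity.** For a scalar or vector-valued polynomial $f$ of degree at most $k$, and $t\ge2$,
$$\|f\|_{L^t}\le t^{k/2}\|f\|,\qquad\Pr\big(|f|>e\,t^{k/2}\|f\|\big)\le e^{-t}.\tag{A.1}$$
Since $\|\nabla f\|^2\le k\|f\|^2$, Hölder's inequality gives, for polynomials of bounded degree,
$$\|fg\|+\|\Gamma(f,g)\|\le C\|f\|\|g\|.\tag{A.2}$$

**Integration by parts.** Let $f,g$ be $C^1$ functions that grow polynomially together with their gradients, and let $p\in\mathcal H_q$. Then
$$\mathbb E[(\mathcal Ef)g]=\mathbb E[f\,\mathcal Rg],\qquad\mathbb E\,\Gamma(p,g)=q\,\mathbb E[pg].\tag{A.3}$$
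For $f\in\mathcal H_k$ we have $\mathcal Ef=kf+\Delta f$ and $\Delta f\in\mathcal H_{k-2}$. Moreover, $\|\Delta f\|\le\sqrt d\,\|\nabla^2f\|\le k\sqrt d\,\|f\|$ and $\||x|^2-d\|=\sqrt{2d}$. For bounded degree and bounded $m$, it follows that
$$\|\mathcal R^mf\|\le Cd^{m/2}\|f\|.\tag{A.4}$$

**Cited results.** Let $I_k$ be the linear map from symmetric $k$-tensors onto $\mathcal H_k$ with $I_k(w^{\otimes k})=\mathrm{He}_k(w\cdot x)$ for unit $w$. It satisfies $\|I_k(g)\|^2=k!\,|g|^2$. We write $f\otimes_rg$ for the contraction of $r$ indices, and $f\tilde\otimes_rg$ for its symmetrization.

**Fact A.1** (Nourdin and Peccati, 2012, Chapters 2 and 5). *For $p=I_q(f)\ne0$ and $1\le k\le q$,*
$$\Gamma(p,I_k(g))=\sum_{r=1}^kr\,r!\binom qr\binom krI_{q+k-2r}(f\tilde\otimes_rg),$$
$$\sum_{r=1}^{q-1}|f\otimes_rf|^2\le\mathbb Ep^4-3(\mathbb Ep^2)^2,\qquad d_{\rm TV}(p,Z)\le2\,\mathbb E\big|1-\Gamma(p,p)/q\big| .$$

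**Fact A.2** (Herry et al., 2024, Theorem 3). *Let $p_i\in\mathcal H_q$, in arbitrary dimensions, converge in law to $Z$. Then $\limsup_i\mathbb E\,\Gamma(p_i,p_i)^{-r}<\infty$ for every $r\in\mathbb N$.*

**Fact A.3** (Tropp, 2016). *Independent centered symmetric $N\times N$ matrices $X_i$ satisfy, with an absolute constant $C$,*
$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}^2\le C\log(2N)\Big\|\sum_i\mathbb EX_i^2\Big\|_{\rm op}+C\log^2(2N)\,\mathbb E\max_i\|X_i\|_{\rm op}^2 .$$

**Fact A.4** (Diagram formula; Peccati and Taqqu, 2011). *Let $z_0,\dots,z_j$ be jointly Gaussian standard variables with correlations $\rho_{ii'}$. Their joint cumulants satisfy*
$$\operatorname{cum}\big(h_{k_0}(z_0),\dots,h_{k_j}(z_j)\big)=\sum\prod_i\sqrt{k_i!}\prod_{i<i'}\frac{\rho_{ii'}^{e_{ii'}}}{e_{ii'}!}.$$
*The sum is over connected loopless multigraphs on $\{0,\dots,j\}$ with degrees $k_i$, and $e_{ii'}$ is the number of edges between $i$ and $i'$.*

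## B Proof of the Upper Bound

### B.1 Properties of the Radial Moments

For a bounded measurable $G$, define $\Lambda_m^G(\Psi)=\mathbb E[G(p)\mathcal R^m\Psi]$. Put $\Lambda_m=\Lambda_m^F=\mathbb E\hat\Lambda_m$.

**Proposition B.1 (Population moments).** *There are $\delta_0>0$ and a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, both independent of $d$ and $p$, such that the following holds. Let $p$ be $(\delta,B)$-regular with $\delta\le\delta_0$, and let $m\ge0$ satisfy $j:=s-2m\in\{1,2,3\}$.*

*(a) For all $\Psi\in\mathcal P_{3q}$, we have $|\Lambda_m(\Psi)|\le C\|\Psi\|$.*

*(b) For $1\le i\le j$ and unit $v_1,\dots,v_i\in\mathcal H_q$,*
$$\Big|\Lambda_m(v_1\cdots v_i)-\mathbf 1\{i=j\}\,q^m\beta\prod_{l\le i}\langle p,v_l\rangle\Big|\le\omega(\delta).$$

For $s=2m+1\ge3$ and $u\in\mathcal H_q$, let $J(u)$ be the matrix with entries $\Lambda_{m-1}(W(u,h_\alpha,h_{\alpha'}))$. It is linear in $u$. The symmetry of $W$ gives $J(u)w=J(w)u$.

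**Proposition B.2 (Effect of the subtracted terms).** *For $\delta\le\delta_0$, we have $\|J(w)\|_F^2\le Cd^{q-1}\|w\|^2$.*

**Proposition B.3 (Concentration).** *Let $S(x)$ be a symmetric $N\times N$ matrix with entries in $\mathcal P_k$, and let $n\ge\max\{N,8\}$. Then $\bar S=n^{-1}\sum_iT(y_i)S(x_i)$ satisfies*
$$\mathbb E\|\bar S-\mathbb E\bar S\|_{\rm op}^2\le C(\log n)^{k+2}\,\|\mathbb ES^2\|_{\rm op}/n .$$

### B.2 Proof of Theorem 4.2

Take $\delta\le\delta_0$ small enough that $\omega=\omega(\delta)\le1$. All polynomials below have degree at most $3q+s$. For $s\ge2$, Proposition B.3 and the choice of $n$ give
$$\|\mathbb ES^2\|_{\rm op}\le A\,d^{\,q+s/2-1}\quad\Longrightarrow\quad\mathbb E\|\bar S-\mathbb E\bar S\|^2_{\rm op}\le\frac{CA}{\log^3d}.\tag{B.1}$$

**Even $s$.** Proposition B.1(b) gives $\|\mathbb EM-q^m\beta\,pp^\top\|_{\rm op}\le\omega$. Let $S_{\alpha\alpha'}=\mathcal R^m(h_\alpha h_{\alpha'})$. For unit $w$, (A.2) and (A.4) give
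$$\mathbb E|Sw|^2=\sum_\alpha\|\mathcal R^m(h_\alpha w)\|^2\le Cd^{q+m}.$$
Since $m=s/2-1$, (B.1) yields $\mathbb E\|M-\mathbb EM\|_{\rm op}^2\le C/\log^3d$.

**Odd $s$.** Proposition B.1(b) and (A.4) give
$$\|\mathbb Eb-q^m\beta p\|\le\omega,\qquad\mathbb E\|b-\mathbb Eb\|^2\le Cd^{q+m}/n.\tag{B.2}$$
For $s=1$, the theorem follows from (B.2) and Markov's inequality. Let $s\ge3$. Then $s/2-1=m-1/2$, so $\mathbb E\|b\|^2\le C\sqrt d$. We have $\mathbb E[M\mid b]=J(b)$ and $\mathbb EM=J(\mathbb Eb)$.

First consider the mean. Apply Proposition B.1(b) with $m-1$ in place of $m$, for $i=3$ and for $i=1$. This gives
$$\|J(u)-q^{m-1}\beta\langle p,u\rangle pp^\top\|_{\rm op}\le4\omega\|u\| .$$
Together with (B.2), we obtain $\|\mathbb EM-q^{2m-1}\beta^2\|p\|^2pp^\top\|_{\rm op}\le C\omega$.

Next, condition on $b$ and let $S_{\alpha\alpha'}=\mathcal R^{m-1}W(b,h_\alpha,h_{\alpha'})$. As in the even case, $\|\mathbb ES^2\|_{\rm op}\le Cd^{q+m-1}\|b\|^2$. Apply (B.1) with $A=C\|b\|^2/\sqrt d$ and average over $b$:
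$$\mathbb E\|M-J(b)\|_{\rm op}^2\le C/\log^3d .$$

Finally, let $\zeta(x)=(\mathcal R^mh_\alpha(x))_\alpha$, so that $J(b)=n^{-1}\sum_iT(y_i)J(\zeta(x_i))$. By (A.4), $\mathbb E\zeta\zeta^\top\preceq Cd^mI$. For unit $w$, Proposition B.2 gives
$$\mathbb E|J(\zeta)w|^2=\mathbb E|J(w)\zeta|^2\le Cd^m\|J(w)\|_F^2\le Cd^{q+m-1}.$$
By (B.1), $\mathbb E\|J(b)-\mathbb EM\|_{\rm op}^2\le C/\log^3d$. Hence $\mathbb E\|M-\mathbb EM\|_{\rm op}^2\le C/\log^3d$ in the odd case as well.

**Conclusion.** Let $\bar p=p/\|p\|$. In both cases, Markov's inequality shows that with probability at least $1-1/\log d$,
$$\|M-\lambda\bar p\bar p^\top\|_{\rm op}\le C\omega+C/\log d,$$
where $|\lambda|\ge\min\{|\beta|,\beta^2\}/4$. The Davis–Kahan theorem gives $\min_\pm\|\hat p\pm p\|\le C(\omega+\delta+1/\log d)$. It remains to choose $\delta$ small and $d_0$ large. ∎

### B.3 Proof of Key Results

**Proof of Proposition B.1.** For $G\in C_b^\infty$, we claim that
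$$\mathcal E^m[G(p)]=q^m(\vartheta^mG)(p)+\sum_\iota c_\iota\,p^{a_\iota}G^{(k_\iota)}(p)\,R_\iota,\qquad a_\iota+k_\iota\le2m-1.\tag{B.3}$$
Here each $R_\iota$ is a product of at most $m$ factors $\Delta^ap$ with $a\ge1$. The number of terms and the constants $c_\iota$ depend only on $q$ and $m$.

To prove the claim, use $\mathcal Ep=qp+\Delta p$ to write
$$\mathcal E[H(p)R]=q(\vartheta H)(p)R+H'(p)(\Delta p)R+H(p)\,\mathcal ER .$$
Since $\mathcal E\Delta^ap=(q-2a)\Delta^ap+\Delta^{a+1}p$, the term $\mathcal ER$ is a combination of products of the same length as $R$. It vanishes if $R=1$. Give $t^aG^{(k)}(t)$ the weight $a+k$. The operator $\vartheta$ raises the weight by at most two, and differentiation raises it by at most one. Induction on $m$ proves (B.3).

*Part (a).* By (A.3), $\Lambda_m^G(\Psi)=\mathbb E[\mathcal E^m[G(p)]\Psi]$. By (B.3) and (A.2), this is a sum of boundedly many terms $\mathbb E[G^{(k)}(p)\Psi']$. Each $\Psi'$ is a polynomial of bounded degree with $\|\Psi'\|\le C\|\Psi\|$. Lemma D.3 now gives
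$$|\Lambda_m^G(\Psi)|\le C\|G(p)\|\,\|\Psi\|,\tag{B.4}$$
with $C$ independent of $G$. Both sides are continuous in $G\in L^2(\mathrm{law}(p))$, and $C_b^\infty$ is dense in this space. So (B.4) holds for all bounded measurable $G$, and in particular for $F$.

*Part (b).* First let $G\in C_b^\infty$ have rank at least $s$. One-dimensional integration by parts gives
$$a_l(H')=a_{l+1}(H),\qquad a_l(\vartheta H)=a_{l+2}(H)+l\,a_l(H).$$
Thus $\vartheta^mG$ has rank at least $j$, and $a_j(\vartheta^mG)=a_s(G)$. Differentiation and multiplication by $t$ each lower the rank by at most one. Every function $t^{a_\iota}G^{(k_\iota)}$ therefore has rank at least $j+1$. Applying Lemma D.2 to each term of (B.3), we get
$$\Big|\Lambda_m^G(v_1\cdots v_i)-\mathbf 1\{i=j\}q^ma_s(G)\prod_l\langle p,v_l\rangle\Big|\le C_G\,\delta^{1/4}.\tag{B.5}$$

For $\tau\in(0,1)$, let $F_\tau(t)=\mathbb EF(\tau t+\sqrt{1-\tau^2}Z)$. Then $F_\tau\in C_b^\infty$, $|F_\tau|\le1$ and $a_l(F_\tau)=\tau^la_l(F)$. Put $e_\tau=\mathbb E(F-F_\tau)(Z)^2$, which tends to $0$ as $\tau\to1$. The total variation bound of Lemma D.1 gives $\|(F-F_\tau)(p)\|^2\le e_\tau+C\delta^{1/4}$.

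Apply (B.5) to $F_\tau$ and (B.4) to $F-F_\tau$. The error in (b) is then at most
$$\omega(\delta):=\inf_\tau\Big\{C_\tau\delta^{1/4}+C(1-\tau^s)+C\big(e_\tau+\delta^{1/4}\big)^{1/2}\Big\},$$
which tends to $0$ with $\delta$. ∎

**Proof of Proposition B.2.** Let $\|w\|=1$ and $g_\alpha=\Lambda_{m-1}(h_\alpha)$. Then
$$J(w)_{\alpha\alpha'}=\Lambda_{m-1}\big(w\,(h_\alpha h_{\alpha'}-\mathbf 1\{\alpha=\alpha'\})\big)-w_\alpha g_{\alpha'}-g_\alpha w_{\alpha'} .$$
By Proposition B.1(a), $|g|\le C$, so the last two terms have bounded Frobenius norm. The same proposition and (A.2) show that $f\mapsto\Lambda_{m-1}(wf)$ has norm at most $C$ on $\mathcal P_{2q}$. Thus $\sum_\chi\Lambda_{m-1}(wh_\chi)^2\le C$, where $\chi$ ranges over multi-indices of total degree at most $2q$.

Expand
$$h_\alpha h_{\alpha'}-\mathbf 1\{\alpha=\alpha'\}=\sum_{\chi\ne0}c_{\alpha\alpha'\chi}h_\chi .$$
At most $C$ coefficients are nonzero, and each is bounded by $C$. Suppose that $c_{\alpha\alpha'\chi}\ne0$. Then $\alpha$ and $\alpha'$ agree outside the support of $\chi$, and $\alpha+\alpha'\ge\chi$. Since $\chi\ne0$, their common part outside this support has total degree at most $q-1$. Each $\chi$ therefore occurs for at most $Cd^{q-1}$ pairs $(\alpha,\alpha')$. Apply Cauchy–Schwarz to each entry and sum over the pairs. ∎

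**Proof of Proposition B.3.** Let $X_i=T(y_i)S(x_i)-\mathbb E[T(y)S(x)]$ and $v=\|\mathbb ES^2\|_{\rm op}$. Then $\mathbb EX_i^2\preceq\mathbb ES^2$ and $\mathbb E\|S\|_F^2\le Nv$. By (A.1) with $t=\log n$,
$$\mathbb E\max_i\|X_i\|_{\rm op}^2\le4\big(n\,\mathbb E\|S\|_F^t\big)^{2/t}\le C(\log n)^kNv .$$
Apply Fact A.3, divide by $n^2$, and use $N\le n$. ∎

## C Proof of the Lower Bound

### C.1 Reduction to Cumulants

Write $w=(x,y)$, and let $Q$ be the product of the input law and $\nu$. Given $\theta$, a sample has law $P_\theta$ with $Q$-density $L_\theta(w)=\ell(y\mid p(x))$. For $S\subseteq[n]$, let
$$\kappa_S(w_S)=\operatorname{cum}\big(\xi,(L_\theta(w_i))_{i\in S}\big),$$
where the cumulant is taken over $\theta$.

Fix the inputs and let $j=|S|$. Each product of moments in the definition of $\kappa_S$ has $L^2(\nu^j)$ norm at most $\eta^{-j}$, by Minkowski's inequality. The absolute coefficients of these products sum to at most $(j+1)^{j+1}$. Hence
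$$\|\kappa_S\|_{L^2(\nu^j)}\le(j+1)^{j+1}\eta^{-j}.\tag{C.1}$$
The same moment bound justifies the uses of Fubini's theorem below.

**Proposition C.1.** *Every $f$ of coordinate degree at most $K$ satisfies*
$$\mathbb E[f\xi]^2\le\mathbb E[f^2]\sum_{1\le|S|\le K}\eta^{-|S|}\|\kappa_S\|^2_{L^2(Q^S)} .$$

For inputs $x_1,\dots,x_j$, put $r_i=\mathsf r(x_i)$ and $u_i=\phi(x_i)/|\phi(x_i)|$. Recall that $u_0$ is the direction of the target.

**Proposition C.2.** *Suppose that $0<2j^3\rho\le\sigma\le1/4$. Suppose also that $|r_i^2-1|\le\sigma$ for $1\le i\le j$, and that $|u_i\cdot u_{i'}|\le\rho$ for $0\le i<i'\le j$. Then*
$$\|\kappa_{[j]}\|_{L^2(\nu^j)}\le\big(Cj^3\rho\,\sigma^{s/2-1}\big)^j .$$

**Lemma C.3.** *For Gaussian $x$ and either choice of $V$, we have $\mathbb E\,\mathsf r^2=1$ and $\operatorname{Var}(\mathsf r^2)\le C/d$. For $V=\mathcal H_q^\circ$, we have $\mathsf r(x)^2=|x|^{2q}/\mathbb E|x|^{2q}$. For each fixed $\delta>0$, the random feature is $(\delta,1)$-regular with probability $1-o(1)$.*

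### C.2 Proof of Theorem 5.3

If $n(K\log d)^{C_0}\ge n_\star$, the claim follows from Cauchy–Schwarz. Assume otherwise, so that $K\log d\le d^{qs/C_0}$. For a large constant $C_1$, put
$$t=qsK\log d,\qquad\sigma_0=C_1t^qd^{-1/2},\qquad\rho=C_1t^{q/2}D^{-1/2}.$$
Set $\sigma=\max\{\sigma_0,2K^3\rho\}$ for Gaussian inputs, and $\sigma=2K^3\rho$ for spherical inputs. If $C_0$ is large, both $\sigma_0$ and $\sigma$ are at most $1/4$.

**Typical inputs.** Let $j\le K$, and first take Gaussian inputs. By Lemma C.3 and (A.1), each bound $|r_i^2-1|\le\sigma_0$ fails with probability at most $e^{-t}$. For $i<i'$ and given $u_i$, the function $u_i\cdot\phi(x_{i'})$ is a polynomial of degree $q$ and unit norm. Its absolute value exceeds $e\,t^{q/2}$ with probability at most $e^{-t}$. Dividing by $|\phi(x_{i'})|\ge\sqrt{3D/4}$, we find that the hypotheses of Proposition C.2 hold with probability at least $1-2j^2e^{-t}$.

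Spherical inputs can be generated by rescaling Gaussian ones. Harmonic elements of $\mathcal H_q$ are homogeneous, so this leaves the $u_i$ unchanged and sets $r_i=1$. The same probability bound applies.

**Summation.** Use Proposition C.2 on this event and (C.1) on its complement:
$$\|\kappa_{[j]}\|_{L^2(Q^j)}^2\le\big(CK^6\rho^2\sigma^{s-2}\big)^j+2j^2(2K)^{4j}\eta^{-2j}e^{-t}.$$
Up to factors $(K\log d)^C$, the quantity $\rho^2\sigma^{s-2}$ is at most $d^{-q}d^{-(s-2)/2}$ in case (a) and $d^{-qs/2}$ in case (b). Also $e^{-t}\le n_\star^{-j}$. Therefore
$$\|\kappa_{[j]}\|_{L^2(Q^j)}^2\le\big((K\log d)^{C_2}/n_\star\big)^j,$$
where $C_2$ does not depend on $C_0$.

Put $a=n(K\log d)^{C_2}/(\eta n_\star)$. Proposition C.1 gives
$$\mathbb E[f\xi]^2\le\mathbb E[f^2]\sum_{j\ge1}a^j/j! .$$
For large $C_0$, we have $2a\le n(K\log d)^{C_0}/n_\star<1$, and the sum is at most $2a$. ∎

### C.3 Proof of Key Results

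**Proof of Proposition C.1.** Let $E_i^\theta$ and $E_i^Q$ integrate the $i$-th sample against $P_\theta$ and $Q$, respectively. Since $P_\theta\ge\eta Q$, both are bounded operators on $L^2(P_\theta^n)$, and $f\in L^2(Q^n)$. Define
$$f_S^\theta=\prod_{i\in S}(I-E_i^\theta)\prod_{i\notin S}E_i^\theta f,\qquad g_S^\theta=\prod_{i\in S}(I-E_i^Q)\prod_{i\notin S}E_i^\theta f,\qquad g_S=\mathbb E_\theta\,g_S^\theta .$$
The degree assumption gives $g_S=0$ for $|S|>K$.

The functions $f_S^\theta$ form the orthogonal Hoeffding decomposition of $f$ under $P_\theta^n$. Since $(I-E_i^Q)(I-E_i^\theta)=I-E_i^Q$, the function $g_S^\theta$ is an orthogonal projection of $f_S^\theta$ in $L^2(Q^S)$. Using $P_\theta\ge\eta Q$ and then Jensen's inequality,
$$\mathbb Ef^2=\mathbb E_\theta\sum_S\|f_S^\theta\|^2_{L^2(P_\theta^S)}\ge\sum_S\eta^{|S|}\|g_S\|^2_{L^2(Q^S)}.\tag{C.2}$$

Group the terms of the moment–cumulant formula by the block that contains $\xi$. This gives
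$$\mathbb E_\theta\Big[\xi\prod_{i\le n}L_\theta(w_i)\Big]=\sum_S\kappa_S(w_S)\,\mathbb E_\theta\prod_{i\notin S}L_\theta(w_i).$$
Here $\kappa_\emptyset=\mathbb E\xi=0$. For $i\in S$ we have $E_i^Q\kappa_S=0$, because $\int L_\theta\,dQ=1$ and a cumulant of order at least two vanishes when one argument is constant. Integrating the display against $f\,dQ^n$ therefore gives
$$\mathbb E[f\xi]=\sum_{1\le|S|\le K}\langle\kappa_S,g_S\rangle_{L^2(Q^S)} .$$
Cauchy–Schwarz and (C.2) finish the proof. ∎

**Proof of Proposition C.2.** Let $z_i=\theta\cdot u_i$. Then $\xi=\psi(z_0)$ and $L_\theta(w_i)=\ell(y_i\mid r_iz_i)$. Expand $\psi=\sum_k\psi_kh_k$, so that $|\psi_k|\le1$. Expand also $\ell(\cdot\mid rz)=\sum_kc_k(r)h_k(z)$, with $c_k(r)\in L^2(\nu)$.

We may truncate these series. Indeed, the covariance $\Sigma$ of $(z_0,\dots,z_j)$ satisfies $\|\Sigma-I\|_{\rm op}\le j\rho<1$. The density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$ is thus square-integrable. Mixed moments, and hence cumulants, of functions of the separate $z_i$ are then continuous in the Gaussian $L^2$ norms of those functions. By Fatou's lemma in the labels, a bound that is uniform in the truncation suffices.

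Apply Fact A.4, and consider a connected multigraph with $E$ edges and degrees $k_i$. Then $E\ge j$ and every $k_i\ge1$. Bounding multinomial coefficients gives
$$\frac{\prod_i\sqrt{k_i!}}{\prod_{i<i'}e_{ii'}!}=\prod_i\bigg(\frac{k_i!}{\prod_{i'\ne i}e_{ii'}!}\bigg)^{1/2}\le j^E .$$
By Lemma D.4 and $\sum_{i\ge1}k_i\le2E$,
$$\prod_{i=1}^j\|c_{k_i}(r_i)\|_{L^2(\nu)}\le C^j\sigma^{sj/2-E}.$$
There are at most $\binom{j+1}2^E\le j^{2E}$ multigraphs with $E$ edges. The triangle inequality yields
$$\|\kappa_{[j]}\|_{L^2(\nu^j)}\le C^j\sigma^{sj/2}\sum_{E\ge j}(j^3\rho/\sigma)^E\le2\big(Cj^3\rho\,\sigma^{s/2-1}\big)^j .$$
The factor $2$ can be absorbed into $C$. ∎

**Proof of Lemma C.3.** Orthonormality gives $\mathbb E\,\mathsf r^2=1$, and $\mathsf r$ does not depend on the choice of basis.

For $V=\mathcal H_q$, use the basis $(h_\alpha)$. The covariance of $h_\alpha^2$ and $h_{\alpha'}^2$ is bounded, and it vanishes unless their supports meet. This happens for an $O(1/d)$ fraction of the pairs.

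For $V=\mathcal H_q^\circ$, the function $\mathsf r^2$ is rotation invariant and homogeneous of degree $2q$, which gives the stated formula. The variance bound follows from $\mathbb E|x|^{2k}=\prod_{i<k}(d+2i)$.

For regularity, note that $\|p\|^2=|\theta|^2/D\to1$ in probability. The variable $\mathbb E_xp^4-3\|p\|^4$ is nonnegative by Fact A.1. Its mean is $3\,\mathbb E\,\mathsf r^4-3(1+2/D)\le C/d$, so it tends to $0$ in probability. Condition (b) is trivial for $\mathcal H_q^\circ$. For $\mathcal H_q$,
$$\mathbb E\|\Delta^ap\|^2=D^{-1}\sum_\alpha\|\Delta^ah_\alpha\|^2\le C/d,$$
since only the $O(d^{q-1})$ indices with an entry larger than one contribute. ∎

## D Supporting Lemmas

In Lemmas D.1–D.3, the feature $p\in\mathcal H_q$ satisfies Assumption 4.1(a).

**Lemma D.1 (Gradient inner products).** *For every $v\in\mathcal P_q$,*
$$\|\Gamma(p,v)-q\langle p,v\rangle\|\le C\delta^{1/4}\|v\| .$$
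*Consequently, $\|\Gamma(p,p)/q-1\|\le C\delta^{1/4}$ and $d_{\rm TV}(p,Z)\le C\delta^{1/4}$.*

*Proof.* By linearity, take $v=I_k(g)$ with $1\le k\le q$, and write $p=I_q(f)$. In the first formula of Fact A.1, the term $r=q$ occurs only if $k=q$, and it equals $q\langle p,v\rangle$. For $r<q$, let $f_{[r]}$ be the $d^{q-r}\times d^r$ flattening of $f$. Then
$$\|f_{[r]}\|_{\rm op}^4\le\|f_{[r]}f_{[r]}^\top\|_F^2=|f\otimes_rf|^2\le C\delta .$$
Hence $|f\tilde\otimes_rg|\le\|f_{[r]}\|_{\rm op}|g|\le C\delta^{1/4}\|v\|$, which proves the first claim. The other two follow by taking $v=p$ and using the last bound of Fact A.1. ∎

**Lemma D.2 (Higher-order Stein identity).** *Let $G$ be continuous, of polynomial growth, and of rank at least $i\ge0$. Let $v_1,\dots,v_i\in\mathcal H_q$ have unit norm. Let $R$ be a product of a bounded number of polynomials in $\mathcal P_{q-1}$, each of norm at most $B$; the empty product is allowed. Then*
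$$\Big|\mathbb E[G(p)v_1\cdots v_iR]-a_i(G)\,\mathbb E[R]\prod_{l\le i}\langle p,v_l\rangle\Big|\le C_G\,\delta^{1/4}.$$

*Proof.* Put $\bar G=G-a_0(G)$ and
$$H(t)=e^{t^2/2}\int_t^\infty\bar G(u)e^{-u^2/2}\,du .$$
Then $\bar G=tH-H'$. Since $\bar G$ is centered, $H$ and $H'$ have polynomial growth. Integration by parts gives $a_{l+1}(G)=(l+1)a_l(H)$.

Let $\Psi=v_1\cdots v_iR$, and let $\Psi_l$ be this product with $v_l$ omitted. By (A.3),
$$\mathbb E[\bar G(p)\Psi]=\mathbb E\big[H'(p)(\Gamma(p,p)/q-1)\Psi\big]+q^{-1}\mathbb E[H(p)\Gamma(p,\Psi)].$$
Expand $\Gamma(p,\Psi)$ by the product rule, and apply Lemma D.1 to each factor. The factors of $R$ are orthogonal to $p$. By Hölder's inequality and (A.1),
$$\mathbb E[\bar G(p)\Psi]=\sum_{l\le i}\langle p,v_l\rangle\,\mathbb E[H(p)\Psi_l]+O_G(\delta^{1/4}).$$
For $i=0$, this is the claim. For $i\ge1$, we have $\bar G=G$, the function $H$ has rank at least $i-1$, and $a_{i-1}(H)=a_i(G)/i$. Apply the induction hypothesis to each of the $i$ terms. ∎

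**Lemma D.3 (Removing derivatives from the link).** *Fix $k$ and $k'$. There are $\delta_0>0$ and $C$ such that, for $\delta\le\delta_0$, all $G\in C_b^\infty$ and all $\Psi\in\mathcal P_{k'}$,*
$$|\mathbb E[G^{(k)}(p)\Psi]|\le C\|G(p)\|\,\|\Psi\| .$$

*Proof.* Let $U=\Gamma(p,p)$. For small $\delta_0$, we have $\mathbb EU^{-8k}\le C$ uniformly in $p$ and $d$. Otherwise there would be a sequence of features with $\delta\to0$ and $\mathbb EU^{-8k}\to\infty$. That sequence converges in law to $Z$ by Lemma D.1, which contradicts Fact A.2.

Let $H\in C_b^\infty$ and $0\le a\le2k-2$. Apply the second identity of (A.3) to $g=H(p)\Psi(U+\epsilon)^{-a-1}$, and let $\epsilon\downarrow0$ by dominated convergence. This gives
$$\mathbb E[H'(p)\Psi U^{-a}]=\mathbb E[H(p)\Psi^\sharp U^{-a-2}],$$
where
$$\Psi^\sharp=qpU\Psi-U\,\Gamma(p,\Psi)+(a+1)\Psi\,\Gamma(p,U).$$
By (A.2), $\|\Psi^\sharp\|\le C\|\Psi\|$. After $k$ steps, $\mathbb E[G^{(k)}(p)\Psi]=\mathbb E[G(p)\Psi'U^{-2k}]$ for a polynomial $\Psi'$ of bounded degree with $\|\Psi'\|\le C\|\Psi\|$. Hölder's inequality with exponents $2,4,4$ and (A.1) complete the proof. ∎

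**Lemma D.4 (Coefficients of a rescaled link).** *Under Assumption 5.1, let $c_k(r)=\mathbb E[\ell(\cdot\mid rZ)h_k(Z)]$. If $0<\sigma\le1/4$ and $|r^2-1|\le\sigma$, then for all $k\ge1$,*
$$\|c_k(r)\|_{L^2(\nu)}\le C\sigma^{(s-k)/2},$$
*where $C$ depends only on $s$ and $\eta$.*

*Proof.* Minkowski's inequality gives $\|c_k(r)\|_{L^2(\nu)}\le1/\eta$, which settles the case $k\ge s$.

Let $1\le k<s$. For $1\le l<s$, Definition 2.1 says that $c_l(1)$ integrates to zero against every bounded function. Thus $c_l(1)=0$. Since $r^2<2$, the functional $G\mapsto\mathbb E[G(rZ)h_k(Z)]$ is continuous on $L^2(\mathcal N(0,1))$. Therefore
$$c_k(r)=\sum_lc_l(1)\,\mathbb E[h_l(rZ)h_k(Z)].$$
By the Hermite multiplication formula, the expectation vanishes unless $l=k+2a$ with $a\ge0$. In that case it equals
$$r^k(r^2-1)^a\bigg[\binom lk\binom{2a}a4^{-a}\bigg]^{1/2},$$
whose absolute value is at most $(\sqrt2r)^k(2\sigma)^a$. Only terms with $a\ge(s-k)/2$ contribute. Summing the geometric series proves the claim. ∎
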